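# Learning Practical Policies When Every Question Has a Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner uses a randomized experiment of size $n$, with outcomes in $[0,1]$, to design a questionnaire that assigns treatment. Each question halves the range of one of $p$ covariates and costs $c\in(0,1/2)$ per person asked. Neither the length of the questionnaire nor the pattern of treatment effects is restricted. For small $\delta=\log(p+1)/n$, we show that minimax regret is of order $\sqrt\delta$ if $c>(3-\sqrt2)/14$. Below this price it is of order $\delta^{1/(1+\beta)}$, where $\beta>1$ is a combinatorial exponent determined by $c$. In that regime we also find the sharp loss from coarsening and the sharp effect of a cost per split. One dynamic program attains these regret rates. Under the gap exponential time hypothesis, its quasi-polynomial running time is necessary when $c<1/4$ and splits carry no separate cost. Polynomial time suffices when $c\ge1/4$.

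Keywords: *Policy learning, Minimax regret, Measurement costs, Decision trees, Computational complexity*

## 1 Introduction

We ask how well an experiment can reveal the best treatment-targeting policy when only implementation costs limit the policy's complexity. Without some limit, a rich covariate space makes data useless in the minimax sense (Stoye, 2009). The usual response is to fix a class of simple policies (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Zhou, Gechter, and Samii (2022) argue that simplicity should instead be chosen by weighing welfare against measurement and complexity costs. Building on Mbakop and Tabord-Meehan (2021), they bound the regret of such a choice. Their bounds involve an unspecified approximation error or the VC dimension of a largest policy class. This leaves open what the costs alone can guarantee.

We answer this question for tree-based policies in which the planner pays for each question actually put to each person. Charging person by person follows Lakkaraju and Rudin (2017). It differs from Zhou et al. (2022), who charge once for every covariate used anywhere in the policy. Under our accounting, an arbitrarily long interview can be optimal for a small group.

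For dyadic trees, outcomes in $[0,1]$, a known experimental design, and no separate cost per split, our results are as follows. Here $\delta=\log(p+1)/n$ is small and $c^*=(3-\sqrt2)/14\approx0.113$.

| Price of a question | Order of minimax regret | Time to reach regret $\epsilon$ |
|---|---|---|
| $1/4\le c<1/2$ | $\sqrt\delta$ | polynomial |
| $c^*<c<1/4$ | $\sqrt\delta$ | $p^{\Theta(\log(1/\epsilon))}$ |
| $0<c<c^*$ | $\delta^{1/(1+\beta(c))}$ | $p^{\Theta(\log(1/\epsilon))}$ |

The regret bounds match up to constants that do not depend on $n$ or $p$. The lower bounds on time are for large $p$ and assume the gap exponential time hypothesis. The exponent $\beta(c)$ comes from an input-output system in the manner of Leontief (1941). Every question must be paid for by people whose treatment it helps to determine, and those people must themselves be questioned.

For the econometric literature on treatment choice that follows Manski (2004), our contribution is to show that a price can take the place of a smoothness assumption, and to find the rate that it delivers. We also determine the worst-case order of the approximation error from coarsening, a quantity that penalized welfare maximization takes as given.

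Our results also add to work on cost-sensitive machine learning. Greiner, Grove, and Roth (2002) learn classifiers that pay for tests, efficiently when the number of tests is bounded by a constant. They and Lakkaraju and Rudin (2017) prove hardness for more general problems. An online formulation appears in *Online Learning of Optimal Sequential Testing Policies* (2025). Scott and Nowak (2006) obtain nearly minimax rates for dyadic trees under conditions on the decision boundary. Our penalty adapts theirs, and we optimize it by dynamic programming as in Donoho (1997). We need no boundary condition or bound on depth, and our statistical and computational bounds are two-sided.

Sections 2 and 3 give the setting, the objective, and the exponent. Section 4 describes the algorithm, section 5 states the results, and section 6 illustrates them numerically. Proofs are in the appendix.

## 2 Setting

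We observe independent draws $(\mathbf X_i,D_i,Y_i)$, $i=1,\dots,n$, with binary treatment $D_i$ and outcome $Y_i=Y_i(D_i)$. The population law of $(\mathbf X,Y(0),Y(1))$ is $P$. We maintain two assumptions.

**Assumption 1** *(Known design) $(Y_i(0),Y_i(1))\perp\!\!\!\perp D_i\mid\mathbf X_i$, and the propensity score $e(x)$ is known and lies in $[e_0,1-e_0]$ for some $e_0>0$.*

**Assumption 2** *(Bounded outcomes) $Y(0),Y(1)\in[0,1]$.*

The effect $\tau(x)=E[Y(1)-Y(0)\mid\mathbf X=x]$ can be any measurable function into $[-1,1]$. Take any regression function $m$ with values in $[0,1]$, fixed in advance or fitted on separate data. The doubly robust score is

$$\Gamma_i=m(\mathbf X_i,1)-m(\mathbf X_i,0)+\frac{D_i-e(\mathbf X_i)}{e(\mathbf X_i)(1-e(\mathbf X_i))}\big(Y_i-m(\mathbf X_i,D_i)\big).$$

It satisfies $E[\Gamma_i\mid\mathbf X_i]=\tau(\mathbf X_i)$ and $|\Gamma_i|+1\le M:=2+1/e_0$.

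A *question system* offers at most $p$ yes-or-no questions about $\mathbf X$ after each history of questions and answers. A *policy* $\pi$ is a finite binary tree with an available question at each internal node, or *split*, and a decision in $\{0,1\}$ at each leaf.

**Example 2.1** *Fixed list:* the same $p$ questions, such as whether a household owns a vehicle, are always available.

**Example 2.2** *Dyadic trees:* $\mathbf X\in[0,1)^p$, and a question reveals the next binary digit of any one coordinate.

The second example describes a survey that narrows down income or age through successive brackets. Our upper bounds hold for every question system. Our lower bounds are for dyadic trees.

## 3 Coarsening Policy with Priced Questions

Let $Q_\pi(x)$ be the number of questions put to a person with covariates $x$, and let $|\pi|$ be the number of splits. The planner's utility is

$$U(\pi)=E[\tau(\mathbf X)\pi(\mathbf X)]-c\,E[Q_\pi(\mathbf X)]-\lambda|\pi|.\tag{1}$$

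The three terms are welfare, measurement cost, and complexity cost. Both prices are known, and we allow $\lambda=0$. Perfect information is worth at most $1/2$, so we take $0<c<1/2$ and write

$$L=\frac1{2c},\qquad \delta=\frac{\log(p+1)}n.$$

Let $U^*=\sup_\pi U(\pi)$ over policies of all sizes. Minimax regret is

$$R_n=\inf_{\hat\pi}\sup_P E[U^*-U(\hat\pi)].$$

To see what limits the size of a good policy, consider a split $v$. Continuing from $v$ must beat both treating nobody there and treating everybody there. Since $|\tau|\le1$, each unit of population questioned at $v$ must be paid for by $c$ units further down who gain from treatment and by $c$ units who lose from it. Those people are questioned too, and need support of their own. The next definition records the total population needed to bring one unit to each node.

**Definition 1** *A marked tree is a finite binary tree whose leaves are marked $+$, $-$, or open. It is viable if there are finite positive loads $y_v$, with $y_{\rm root}=1$, such that both children of every split $v$ have load*

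$$\bar y_v=y_v+c(\Lambda_v^++\Lambda_v^-).\tag{2}$$

*Here $\Lambda_v^\pm$ is the smallest load of a leaf marked $\pm$ in the subtree at $v$, and is infinite if there is none. Let $N(B)$ be the largest number of open leaves of load at most $B$ in any viable tree, and set*

$$\beta=\beta(c)=\lim_{B\to\infty}\frac{\log N(B)}{\log B}.$$

The appendix shows that loads are unique and that the limit exists. An open leaf represents a group whose questions are paid for by others. Nature is free to choose that group's treatment effect, and the planner must learn it.

## 4 Algorithm

Suppose $\delta\le1$, and let $J=\lfloor\log_2(1/\delta)\rfloor$ and $H=\lfloor1/c\rfloor$. A *grading* of a policy gives each split a grade $j(v)\in\{0,\dots,J\}$. Along any path from the root, grades may not decrease and no grade may occur more than $H$ times. With $\hat w_v$ the share of the sample reaching $v$, define the statistical penalty

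$$C_n(\pi,j)=M\sqrt\delta\sum_{\text{splits }v}\Big(2^{j(v)/2}\hat w_v+100\cdot2^{-j(v)/2}\Big).$$

When $2^{-j(v)}\approx\hat w_v$, the charge for a split is of order $\sqrt{\delta\hat w_v}$. Splits that affect few people are therefore cheap.

**Algorithm 1: Policy Coarsening via Graded Trees**

1. Compute the scores $\Gamma_i$ and let $U_n(\pi)=\frac1n\sum_i[\Gamma_i\pi(\mathbf X_i)-cQ_\pi(\mathbf X_i)]-\lambda|\pi|$.
2. Form one state for each history of length at most $H(J+1)$, current grade, and number of uses of that grade. If $c\ge1/4$, keep only histories of length at most two.
3. By backward induction over these states, maximize $U_n(\pi)-C_n(\pi,j)$ over graded policies. Return the maximizer $\hat\pi_n$.

The criterion is a sum over nodes, so step 3 is exact. It takes $n(2p)^{O(H(J+1))}$ arithmetic operations, or $O(np^2)$ when $c\ge1/4$. The algorithm does not use $\beta$.

## 5 Theory

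Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $c$ and $e_0$. We begin with the exponent. Let $b(x)$ be the smallest $b\ge0$ such that

$$\sum_{i=1}^k\Big(\frac{x-k}{x-k+i}\Big)^b\le1\quad\text{for all integers }1\le k<x.$$

**Theorem 5.1** *For $0<c<1/2$:*

*(a) $b(L-1)\le\beta(c)\le b(L)$. As $c\to0$, $\beta(c)=L\log2-\log L+O(1)$.*

*(b) $c\beta(c)$ is nonincreasing, and $\beta(c^*)=1$ at $c^*=(3-\sqrt2)/14$. Hence $\beta>1$ below $c^*$ and $\beta<1$ above it.*

Proof: see appendix A.1.

Call a policy *irreducible* if replacing the subtree at any split by a leaf strictly lowers $U$. Every policy can be pruned to an irreducible one without loss. Let $w_v$ be the population share reaching $v$, and let $V_j$ be the set of splits with $2^{-j-1}<w_v\le2^{-j}$. Put $s=\beta/(1+\beta)$ if $\beta>0$, and $s=1/3$ otherwise.

**Lemma 5.1** *For every question system, population, and $\lambda\ge0$, an irreducible policy has $|V_j|\lesssim2^{js}$. Each path contains at most $H$ members of $V_j$. If $c\ge1/4$, the policy has depth at most two.*

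Proof: see appendix A.2.

The lemma limits what can be lost by insisting on a small tree.

**Theorem 5.2** *Suppose $\lambda=0$ and $\beta(c)>0$, which holds for all $c<1/6$. For every question system and $k\ge1$,*

$$\sup_P\Big\{U^*-\max_{|\pi|\le k}U(\pi)\Big\}\lesssim k^{-1/\beta}.$$

*For dyadic trees, with any $p\ge1$, the reverse inequality also holds.*

Proof: see appendix A.3.

We now state the main result.

**Theorem 5.3** *Suppose assumptions 1 and 2 hold, $0<c<1/2$, and $\lambda+\delta$ is below a positive constant depending only on $c$. For every question system, Algorithm 1 satisfies*

$$\sup_PE[U^*-U(\hat\pi_n)]\lesssim r_n:=\begin{cases}\sqrt\delta&\text{if }c>c^*,\\ \sqrt\delta\,\log\frac1{\lambda+\delta}&\text{if }c=c^*,\\ \sqrt\delta\,(\lambda+\delta)^{-\frac{\beta-1}{2(\beta+1)}}&\text{if }c<c^*.\end{cases}$$

*For dyadic trees, with any $p\ge1$, $R_n\asymp r_n$ if $c\ne c^*$, and $R_n\gtrsim\sqrt\delta$ if $c=c^*$.*

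Proof: see appendix A.4.

For $\lambda=0$ and $c<c^*$, the rate is $\delta^{1/(1+\beta)}$. Balancing theorem 5.2 against a conventional estimation error of $\sqrt{k\delta}$ would give only $\delta^{1/(2+\beta)}$. The improvement comes from charging each split according to the share of people it affects.

The upper bound extends to unconfounded observational data. Suppose the propensity score is fitted on separate data and clipped to $[e_0,1-e_0]$. Replacing $\tau$ by $E[\Gamma\mid\mathbf X]$ changes every utility by at most $E|E[\Gamma\mid\mathbf X]-\tau(\mathbf X)|$. The same proof then gives the bound with twice this doubly robust bias added.

For fixed $c$, Algorithm 1 reaches regret $\epsilon$ in time $(2p)^{O(\log(1/\epsilon))}$. To show that this is necessary, we use two standard conjectures about 3-SAT formulas with $\nu$ variables, both for bounded-error randomized algorithms.

- The exponential time hypothesis (ETH) says that, for some $\zeta>0$, satisfiability cannot be decided in time $O(2^{\zeta\nu})$ (Impagliazzo and Paturi, 2001).
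- Gap-ETH says that, for some $\zeta,\gamma>0$, the same is true of distinguishing satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Theorem 5.4** *Consider dyadic trees with $\lambda=0$, $e\equiv1/2$, and fixed $0<c<1/4$.*

*(a) Under ETH, no algorithm running in time $(np)^{o(\log n)}$ has worst-case expected regret $O(p^{a_1}n^{-a_2})$, for any constants $a_1,a_2>0$.*

*(b) Under Gap-ETH, there is $a>0$ such that, for every sufficiently small $\epsilon$, no algorithm running in time $O(p^{a\log(1/\epsilon)})$ has worst-case expected regret at most $\epsilon$ for all large $p$. The algorithm may choose its own sample size.*

Proof: see appendix A.5.

For example, take $c^*<c<1/4$ and $p=n$. Minimax regret is of order $\sqrt{\log n/n}$. Yet under Gap-ETH, no polynomial-time algorithm has worst-case regret tending to zero.

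## 6 Application

We illustrate the results for dyadic trees. If a question costs 10% of the outcome range, theorem 5.1 gives $1.29<\beta<1.79$. With $\lambda=0$, minimax regret is then of order $\delta^\alpha$ for some $\alpha$ between 0.35 and 0.44. At a price of 5%, we have $4.2<\beta<4.9$, and $\alpha$ is between 0.16 and 0.20. Cheaper measurement raises attainable utility, but it makes the optimum much harder to learn.

A complexity cost, such as the one Zhou et al. (2022) recover by revealed preference, changes the rate once $n$ exceeds about $\log(p+1)/\lambda$. From that point regret falls like $n^{-1/2}$. At a price of 10%, the factor multiplying $\sqrt\delta$ grows more slowly than $\lambda^{-0.15}$ as $\lambda\to0$. Counting the $1/\lambda$ affordable splits would suggest $\lambda^{-1/2}$.

## 7 Conclusion

With bounded outcomes and a known design, any positive price per question makes the best tree-based policy learnable at a polynomial rate. For dyadic trees we found the exact order of minimax regret at every price except $c^*$, where a logarithmic gap remains. Root-$n$ learning fails below $c^*$. Under standard conjectures, efficient learning already fails below $1/4$.

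We characterize $\beta$ and bound it explicitly, but we do not have a closed form for it. Our lower bounds use the fact that digits are revealed in order, so particular question systems may allow faster rates.

## A Appendix

### Technical Preliminaries

Write $v0,v1$ for the children of $v$, and $u\succeq v$ if $u$ lies in the subtree at $v$. Leaves marked $\pm$ are called *signed*. Define

$$h_v^\pm=y_v/\Lambda_v^\pm,\qquad h_v=\max(h_v^+,h_v^-),\qquad\phi_v=y_v/\bar y_v.$$

At $+$, $-$, and open leaves, $(h^+,h^-)$ equals $(1,0)$, $(0,1)$, and $(0,0)$. Equation (2) is equivalent to

$$\eta_v^\pm=\max(h_{v0}^\pm,h_{v1}^\pm),\qquad\phi_v=1-\frac c{\eta_v^+}-\frac c{\eta_v^-},\qquad h_v^\pm=\phi_v\eta_v^\pm.\tag{3}$$

This recursion runs from the leaves upward. A tree is viable exactly when every $\phi_v>0$, and its loads are then unique. The subtree at $v$ is viable with loads $y_u/y_v$. Loads grow by a factor of at least $\rho=1/(1-2c)$ at each step.

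If the nearest signed leaf below a split $v$ is at distance $d$, then

$$h_v\le1-\frac dL,\qquad\phi_v\le\frac{L-d}{L-d+1}.\tag{4}$$

Indeed, $\eta=\max(\eta_v^+,\eta_v^-)\le1-(d-1)/L$ by induction, while $\phi_v\le1-1/(L\eta)$ and $h_v=\phi_v\eta$. In particular, $d<L$.

Recursion (3) is monotone. Suppose we replace the subtree at $v$ by a viable tree whose $h^\pm$ are at least as large. Then viability is preserved, and no load outside that subtree, or at $v$, increases. We use three such replacements.

1. An open leaf may be replaced by any viable tree. The new loads are at most the products of the original ones.
2. The subtree at any split may be replaced by a *stump*, which is one split with a $+$ leaf and a $-$ leaf. A stump has $h^\pm=1-1/L$.
3. A *fork* is a split whose children are both splits. Its subtree may be replaced by a split whose children are an open leaf and a stump. This tree attains (4) with $d=2$, so the new open leaf has load at most the old $\bar y_v$.

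Replacement 1 gives $N(BB')\ge N(B)N(B')$. Also $1\le N(B)\le2^{\log_\rho B}$ for $B\ge1$. By Fekete's lemma, $\beta$ exists and $N(B)\le B^\beta$.

**Lemma A.1** *In a viable tree, let $S(B)$ be the set of splits with $\bar y_v\le B$, where $B\ge1$. Then $|S(B)|\lesssim B^{s/(1-s)}$. If $\beta>0$, then $N(B)\gtrsim B^\beta$.*

*Proof.* Let level $i$ consist of the splits with $\rho^{i-1}<\bar y_v\le\rho^i$. Each level is an antichain, meaning that no member lies below another. By replacement 3, level $i$ contains at most $N(\rho^i)$ forks.

An antichain of $a$ splits has $a-1$ distinct pairwise lowest common ancestors, all of them forks. Level $i$ therefore has at most $1+\sum_{1\le j<i}N(\rho^j)$ members. With $I=\lceil\log_\rho B\rceil$,

$$|S(B)|\le\sum_{j=0}^{I-1}(I-j)N(\rho^j).$$

The first claim follows from $N(\rho^j)\le\rho^{j\beta}$.

If $\beta>0$, then $N(\rho^r)\ge2$ for some integer $r$. Supermultiplicativity gives $N(\rho^j)\le2^{-\lfloor(I-1-j)/r\rfloor}N(B)$, so $|S(B)|\lesssim N(B)$. There are $|S(B)|+1$ topmost nodes outside $S(B)$. Each is a leaf or has two children of load above $B$. Hence, for a constant $C$,

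$$N(BB')\le CN(B)N(B').$$

Iterating with $B'=B,B^2,\dots$ gives $B^\beta\le CN(B)$. ∎

### A.1 Proof for theorem 5.1

For $b\ge0$, let $Z_v=\sum_{\text{open }l\succeq v}(y_v/y_l)^b$. Then $Z_v=\phi_v^b(Z_{v0}+Z_{v1})$.

If $Z_{\rm root}\le1$ in every viable tree, then $N(B)\le B^b$ and so $\beta\le b$. Conversely, suppose a viable tree with at least one split has $Z_{\rm root}\ge1$. Graft copies of it onto open leaves until the product of loads along each path first exceeds $B$. These products are $O(B)$, and their $(-b)$th powers sum to at least one. There are thus at least $B^b$ open leaves of load $O(B)$, so $\beta\ge b$.

**Part (a).** Take $b=b(L)$, and let $z_d=\sum_{i=1}^d\big(\frac{L-d}{L-d+i}\big)^b$, which is at most one. We claim that $Z_v\le z_d$ when the nearest signed leaf is at distance $d$. By induction, one child has $Z\le z_{d-1}$ and the other has $Z\le1$. Then (4) gives

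$$Z_v\le\Big(\frac{L-d}{L-d+1}\Big)^b(z_{d-1}+1)=z_d.$$

Hence $\beta\le b(L)$.

For the lower bound, start with a stump. Then, $k$ times, add a new root whose other child is open. By (3), this tree is viable if $t=L-1-k>0$, and its open leaves have loads $(t+i)/t$ for $i=1,\dots,k$. Hence $\beta\ge b(L-1)$.

It remains to show that $b(x)=x\log2-\log x+O(1)$. Write $t=x-k$. For $k=\lceil\log_2x\rceil$ and $b=t(\log2-2^{1-k})$, the defining sum is at least

$$\sum_{i\le k}e^{-bi/t}\ge(1+2^{1-k})(1-2^{-k})\ge1.$$

This gives the lower estimate. In particular, $b(x)\ge x/2$ for large $x$.

Now set $b=b(x)$ and choose $k$ so that the numbers $a_i=(t/(t+i))^b$ sum to one. Since $a_i\le e^{-i/2}$, the moments $\mu=\sum ia_i$ and $\mu_2=\sum i^2a_i$ lie between one and an absolute constant. The Cauchy–Schwarz and Gibbs inequalities give

$$\frac{b\mu}{t+\mu_2/\mu}\le b\sum_i\frac{ia_i}{t+i}\le\sum_ia_i\log\frac1{a_i}\le\mu\log2+\log(1-2^{-k}).$$

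So $b\le(x-k)\log2-(x-k)2^{-k}/C+C$ for an absolute constant $C$. This suffices when $k>x/2$. When $k\le x/2$, use $k\log2+A2^{-k}\ge1+\log A$ with $A=x/(2C)$.

**Part (b).** Let $c'<c$. A tree viable at $c$ is viable at $c'$, with each $\eta_v^\pm$ at least as large. By Bernoulli's inequality,

$$\phi_v(c)\le1-\frac c{c'}\big(1-\phi_v(c')\big)\le\phi_v(c')^{c/c'}.$$

Thus $y_v(c')\le y_v(c)^{c'/c}$, and $c'\beta(c')\ge c\beta(c)$.

Now let $c=c^*$ and $b=1$, and put $T=L-1=2+\sqrt2$. The tree in part (a) with $k=2$ has

$$Z_{\rm root}=\frac{\sqrt2}{\sqrt2+1}+\frac{\sqrt2}{\sqrt2+2}=1,$$

so $\beta\ge1$. For the converse, we prove by induction that every node satisfies

$$Z_v\le1\quad\text{and}\quad\Psi_v:=Z_v+\tfrac74h_v\le\tfrac74.$$

Both hold at leaves. Starting from a split $v$, move to a child for as long as that child attains both maxima in (3). This gives a chain of splits $v=v_r,\dots,v_0$. At $v_0$, the two maxima $\eta_0\ge\eta_1$ come from different children.

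Write $\phi=\phi_{v_0}=t/(t+1)$, so that $t\le T$. By (3), $\phi_{v_i}=2-1/\phi_{v_{i-1}}=(t-i)/(t-i+1)$. Viability forces $t>r$, so $r\le3$.

*The bound on $Z$.* The inductive bound on $\Psi$ gives $Z_{v_0}\le\frac74\phi(2-\eta_0-\eta_1)$. Also $1/(t+1)=c/\eta_0+c/\eta_1\ge4c/(\eta_0+\eta_1)$. Since $7/(2L)<0.8$, it follows that $Z_{v_0}\le tK$, where $K=0.8(T-t)/(t+1)$. The children off the chain have $Z\le1$, so

$$Z_v\le(t-r)\Big(K+\sum_{i=0}^{r-1}\frac1{t-i}\Big).$$

- If $r=0$, then $tK\le0.8(\sqrt L-1)^2<0.98$.
- If $r=1$, we need $t(t-1)K\le1$. The left side is at most $0.8\,\frac T{T+1}\big(\frac{T-1}2\big)^2<0.91$.
- If $r=2$, we need $(t-2)K\le\frac2t+\frac1{t-1}-1$. The right side is convex, vanishes at $T$, and has slope below $-0.34$ there, so it is at least $0.34(T-t)$. The left side is at most $0.26(T-t)$.
- If $r=3$, then $Z_v\le2\phi_v\le2(T-3)/(T-2)<1$.

*The bound on $\Psi$.* We have $\Psi_{v_0}\le\frac74\phi(2-\eta_1)$ and $\phi\le1-c-c/\eta_1$. Along the chain, $\Psi_{v_i}\le\phi_{v_i}(1+\Psi_{v_{i-1}})$. For $0<z<1$, the AM–GM inequality gives

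$$(1-z-z/\eta_1)(2-\eta_1)\le2-z-2\sqrt{2z(1-z)}.$$

The right side is below $1$ at $z=c$ and below $0.59$ at $z=2c$. The first value settles $r=0$. For $r=1$,

$$\Psi_v\le\phi_{v_1}+\tfrac74(2\phi-1)(2-\eta_1)\le0.708+\tfrac74(0.59)<\tfrac74.$$

For $r\ge2$, $\Psi_v\le\frac{T-2}{T-1}\cdot\frac{11}4<\frac74$. Hence $\beta(c^*)=1$. ∎

### A.2 Proof for lemma 5.1

Mark the treated leaves $+$ and the untreated leaves $-$. Let $w_v^\pm$ be the mass of the $\pm$ leaves in the subtree at $v$, and define

$$A_v^\pm=w_v^\pm-c\sum_{\text{splits }u\succeq v}w_u.$$

These numbers are nonnegative at leaves. At splits they are positive: compare the subtree with the two constant decisions and use $|\tau|\le1$. They satisfy $A_{v0}^\pm+A_{v1}^\pm=A_v^\pm+cw_v$.

Adding the two positivity conditions gives $\sum_{\text{splits }u\succeq v}w_u<Lw_v$. A path therefore has fewer than $2L$ members of $V_j$, and so at most $H$.

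**The tree is viable.** We show by induction that each subtree is viable and that $w_v\ge\sum_\pm A_v^\pm/h_v^\pm$, with $0/0=0$. This holds at leaves. At a split, adding the inequalities for the children gives

$$w_v\ge\sum_\pm\frac{A_v^\pm+cw_v}{\eta_v^\pm}.$$

Hence $\eta_v^\pm>0$ and $\phi_vw_v\ge\sum_\pm A_v^\pm/\eta_v^\pm>0$. Dividing by $\phi_v$ completes the step.

If $c\ge1/4$, then (4) rules out forks, so the splits form a path. The lowest split has $h\le1/2$. Its parent has $h\le\phi\le1-3c\le1/4$. A third split would have $\phi\le1-5c<0$, so the depth is at most two.

**Counting forks.** Let $F$ be a nonempty antichain of forks in $V_j$. Replace the subtree at each member of $F$ by a stump, and let $y$ and $\Lambda^\pm$ refer to the resulting viable tree. Keep the original $w$ and $A^\pm$. For nodes not strictly below $F$, define

$$\Phi_v=w_vy_v-A_v^+\Lambda_v^+-A_v^-\Lambda_v^-,\qquad0\cdot\infty=0.$$

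Original leaves have $\Phi_v=0$. At a split outside $F$, the children's $\Lambda^\pm$ are at least $\Lambda_v^\pm$, so (2) gives

$$\Phi_{v0}+\Phi_{v1}\le w_v\bar y_v-\sum_\pm(A_v^\pm+cw_v)\Lambda_v^\pm=\Phi_v.$$

At $v\in F$ we have $\Lambda_v^\pm=\bar y_v$ and $y_v=(1-2c)\bar y_v$. Everyone who reaches a fork is asked at least two questions from there on, so $A_v^++A_v^-\le(1-4c)w_v$. Therefore $\Phi_v\ge2cw_v\bar y_v$, and

$$c\,2^{-j}\sum_{v\in F}\bar y_v\le\Phi_{\rm root}\le1.$$

At least half of $F$ thus lies in $S(B)$ for $B=2^{j+1}/(c|F|)$. Lemma A.1 gives $|F|\lesssim(2^j/|F|)^{s/(1-s)}$, that is, $|F|\lesssim2^{js}$.

The set $V_j$ is a union of at most $H$ antichains, so it contains $O(2^{js})$ forks. By the common-ancestor argument in lemma A.1, any antichain in $V_j$ has at most one more member than there are forks in $V_0\cup\dots\cup V_j$. Hence $|V_j|\lesssim2^{js}$. ∎

### A.3 Proof for theorem 5.2

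**Upper bound.** Take an irreducible policy and keep only the splits in $V_0\cup\dots\cup V_j$. By lemma 5.1, $O(2^{js})$ splits remain. The loss is at most $\sum_{i>j}2^{-i}|V_i|\lesssim2^{-j(1-s)}$. Choose $2^{js}$ to be a small multiple of $k$, and note that $(1-s)/s=1/\beta$. For bounded $k$, use the fact that the loss is at most one.

The lower bounds in this and the next section use populations in which a long questionnaire exactly breaks even.

**Lemma A.2** *Take a viable tree with at least one open leaf, and suppose that*

$$\omega:=\frac{1-\lambda\sum_{\text{splits }v}(\Lambda_v^++\Lambda_v^-)}{\sum_{\text{open }l}y_l}>0.$$

*Identify each leaf with the left endpoint of its dyadic interval for the first covariate $X^{(1)}$. Set $\tau=\pm1$ on signed leaves and $\tau=0$ on open leaves. There is a distribution on the leaves such that:*

*(i) every open leaf has mass $\omega$;*

*(ii) the signed leaves below each split $v$ have total mass at least $2cw_v$;*

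*(iii) every policy that queries only $X^{(1)}$ has $U\le0$, with equality for the full tree when it follows the signs.*

*Proof.* For each split $v$, call one $+$ leaf and one $-$ leaf attaining $\Lambda_v^\pm$ its *sponsors*. We seek masses with $w_l=\omega$ at open leaves and

$$w_l=\sum_{v\text{ sponsored by }l}(cw_v+\lambda)$$

at signed leaves. This is a linear system $w=g+Gw$. Here $g\ge0$, and $G_{ll'}$ is $c$ times the number of ancestors of $l'$ sponsored by $l$.

Summing (2) along paths gives $y=\mathbf1+G^\top y$ for the vector of leaf loads. Since $y$ is positive and $G^\top y<y$, the spectral radius of $G$ is below one. So $w=\sum_iG^ig$ is a nonnegative solution. Its total mass is $y^\top g=1$ by the choice of $\omega$. Claims (i) and (ii) follow.

Let $\tilde A_v^\pm=w_v^\pm-\sum_{\text{splits }u\succeq v}(cw_u+\lambda)$. These numbers are nonnegative and vanish at the root. Splits beyond the given tree are useless, so consider a pruning of it. At each of its leaves $v$, welfare is at most $\max(0,\tilde A_v^+-\tilde A_v^-)\le\tilde A_v^+$. The sum of these $\tilde A_v^+$ equals the cost of the retained splits. Equality holds for the full tree, which proves (iii). ∎

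When $\beta>0$, we apply the lemma to the following tree $\mathcal T_B$. Take a tree attaining $N=N(B)$, and replace the subtree at each topmost split outside $S(B)$ by a stump. Exactly $N$ open leaves remain, each of load at most $B$. All loads are at most $\rho B$. By lemma A.1,

$$N\asymp B^\beta,\qquad\sum_{\text{splits }v}(\Lambda_v^++\Lambda_v^-)\lesssim B^{1+\beta}.\tag{5}$$

**Lower bound.** Choose $B\asymp k^{1/\beta}$ with $N\ge2k$. Apply lemma A.2 to $\mathcal T_B$, with all other covariates equal to zero. Since $\lambda=0$, we have $N\omega\ge1/B$.

Divide each open leaf equally into two groups, distinguished by the next digit, with $\tau=1$ and $\tau=-1$. Splitting such a leaf adds at most $(1/2-c)\omega$ to utility, and this amount is attainable. Hence $U^*\ge N(1/2-c)\omega$, while a policy with $k$ splits has $U\le k(1/2-c)\omega$. The difference is $\gtrsim1/B$. ∎

### A.4 Proof for theorem 5.3

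**Upper bound.** Write $f_\pi=\Gamma\pi(\mathbf X)-cQ_\pi(\mathbf X)$, and let $E_n$ denote the sample mean. For a graded policy, let $\pi_j$ keep the splits of grade at most $j$ and assign decision zero at newly created leaves. Put $\Delta_j=(f_{\pi_j}-f_{\pi_{j-1}})/M$. Let $I_j$ indicate that a person reaches a split of grade $j$. Since $cH\le1$, we have $|\Delta_j|\le I_j$.

Set $a_j=\sqrt{\delta2^j}\le1$ and $t=a_j/4$. Using $e^u\le1+u+u^2$ for $|u|\le1$,

$$Ee^{t(\Delta_j-a_jI_j)}\le1+tE\Delta_j-(ta_j-4t^2)EI_j\le e^{tE\Delta_j}.$$

Counting shapes, questions, decisions, and retained splits, there are at most $4^kp^k2^{k+1}2^k\le(32p)^k$ pairs $(\pi_{j-1},\pi_j)$ with $|\pi_j|=k\ge1$. Over all such pairs, define

$$\Xi_j=\sup\Big((E_n-E)\Delta_j-a_jE_nI_j-\frac{4|\pi_j|\log(64p)}{na_j}\Big)_+.$$

Then $Ee^{nt\Xi_j}\le1+\sum_{k\ge1}2^{-k}=2$. So $E\Xi_j\le4\log2/(na_j)$, and $\sum_jE\Xi_j\lesssim\sqrt\delta$.

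We also have $\log(64p)\le6\log(p+1)$ and $\sum_j|\pi_j|2^{-j/2}\le4\sum_v2^{-j(v)/2}$. Summing over grades shows that, simultaneously for all graded policies,

$$U_n(\pi)-U(\pi)\le C_n(\pi,j)+M\sum_{i=0}^J\Xi_i+|(E_n-E)\Gamma|.$$

By the definition of $\hat\pi_n$, every fixed graded policy in the search therefore satisfies

$$U(\pi)-EU(\hat\pi_n)\le EC_n(\pi,j)+O(\sqrt\delta).\tag{6}$$

Now take any irreducible policy. All its splits have $w_v>\lambda$. Remove those with $w_v\le\delta$. This loses nothing if $\lambda\ge\delta$, and $O(\delta^{1-s})$ otherwise. Give grade $j$ to the remaining members of $V_j$. By lemma 5.1, this graded policy is in the search, and

$$EC_n\lesssim\sqrt\delta\sum_{j\ge0:\ 2^{-j}>\max(\lambda,\delta)}2^{j(s-1/2)}.$$

By theorem 5.1, $s-1/2$ has the sign of $c^*-c$. In each case, this bound and the pruning loss are $O(r_n)$. Apply (6) and take the supremum over irreducible policies.

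**Lower bound.** Take a tree as in lemma A.2 with $N$ open leaves. Suppose that $\omega\ge C_1(\lambda+\delta)$, where $C_1$ is a sufficiently large constant. We show that

$$R_n\gtrsim N\sqrt{\delta\omega}.\tag{7}$$

Let $Y(1)=(1+\sigma)/2$ and $Y(0)=(1-\sigma)/2$, where $\sigma$ is a random sign. On signed leaves, $\sigma$ is the leaf's sign. The first digits of covariates $2,\dots,p$ encode signs $\xi_2,\dots,\xi_p$, and their later digits are zero.

Independently of $X^{(1)}$, a person is of type I with probability $2(c+\lambda/\omega)$. Otherwise the person is of type II, which has probability $q\ge(1-2c)/2$.

- For type I, all $\xi_j$ equal a single fair sign. On open leaves, $\sigma$ equals that sign too.
- For type II, the $\xi_j$ are independent fair signs. On open leaves, $\sigma$ is another independent fair sign.

Let $\bar U$ be utility in this baseline population. We claim that $\bar U\le0$ for every policy.

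Conditioning on $\xi$ and applying lemma A.2(iii), welfare on signed leaves is at most the cost of the splits on $X^{(1)}$. An open leaf yields welfare at most $c\omega+\lambda$, and yields zero unless its members are asked about another covariate.

Consider each topmost split on another covariate, and suppose that $i$ open leaves reach it. If $i=1$, the split costs at least $c\omega+\lambda$. If $i\ge2$, lemma A.2(ii) shows that it is reached by mass at least $(1+2c)i\omega$. It then costs at least $i(c\omega+\lambda)$, because $\lambda\le2c^2\omega$. This proves the claim.

Next, choose independently for each open leaf $l$ a function $g_l$, uniformly from the $p+1$ functions $\{1,-1,\xi_2,\dots,\xi_p\}$. For type II members of that leaf, set

$$E[\sigma\mid\xi]=a\,g_l(\xi),\qquad a=\sqrt{\delta/(2\omega)}\le1.$$

Consider the policy that follows the full tree and treats in leaf $l$ when $g_l=1$. It has $\bar U=0$, since any final question exactly pays for itself. Let $\hat g_l\in\{-1,1\}$ encode the learner's decision in leaf $l$. Regret is then at least

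$$\frac{q\omega a}2\sum_l\big(1-E_\xi[g_l\hat g_l]\big),$$

where $\xi$ is uniform.

Distinct candidates satisfy $E_\xi|g+g'|\le1$, so at most one has correlation above $1/2$ with $\hat g_l$. Let $\mathcal E_g$ be the event that candidate $g$ does. Fix the functions at the other leaves and reveal all types to the learner. Let $P_g$ be the law of the sample when $g_l=g$, and let $P_0$ be its law with no perturbation at $l$.

The likelihood ratio has second moment $(1+q\omega a^2)^n\le\sqrt{p+1}$ under $P_0$. The events $\mathcal E_g$ are disjoint, so two applications of Cauchy–Schwarz give

$$\frac1{p+1}\sum_gP_g(\mathcal E_g)\le(p+1)^{-3/4}\sum_g\sqrt{P_0(\mathcal E_g)}\le(p+1)^{-1/4}\le2^{-1/4}.$$

Expected regret is therefore $\gtrsim N\omega a$, which is (7).

A tree consisting of one open leaf has $\omega=1$ and gives $R_n\gtrsim\sqrt\delta$ at every price.

For $c<c^*$, use $\mathcal T_B$ with $B=(C_2(\lambda+\delta))^{-1/(1+\beta)}$ and $C_2$ large. By (5), $\omega\ge1/(2NB)\ge C_1(\lambda+\delta)$. Then (7) gives

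$$R_n\gtrsim\sqrt{\delta N/B}\asymp\sqrt{\delta B^{\beta-1}}\asymp r_n.\qquad∎$$

### A.5 Proof for theorem 5.4

Divide the variables of a 3-SAT formula into $k$ blocks of size at most $\lceil\nu/k\rceil$. Create one covariate for each block $i$ and each assignment $\alpha$ to that block, so that $p\le k2^{\lceil\nu/k\rceil}$. This encoding is standard; see Pătraşcu and Williams (2010). We build a population in which the price forces a good policy to select exactly one covariate from each block. Effects are realized by $Y(1)=(1+\tau)/2$ and $Y(0)=(1-\tau)/2$.

**Main population.** Since $c<1/4$, there is a power of two $q\le1/2$ with

$$\theta:=(1-q)(1/2-c)-c>0.$$

Group $i\le k$ has mass $m_i=(1-q)q^{i-1}$. Half of its members have $\tau=1$ and half have $\tau=-1$. For these people, every block-$i$ covariate has first digit $1$ and second digit $\mathbb 1\{\tau=1\}$. A final group has mass $q^k$ and $\tau=-1$. All unspecified digits are zero.

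Call a policy *canonical* if it asks the first digit of one covariate from each block, in the order $1,\dots,k$. At the first answer $1$, it asks that covariate's second digit, treats accordingly, and stops. If all answers are $0$, it does not treat. Canonical policies correspond to truth assignments, and all have utility $\theta\sum_{t\le k}q^{t-1}$.

For an arbitrary policy, let $i_1,\dots,i_r$ be the blocks in order of first appearance on the all-zero path. Group $i_t$ leaves that path when its block first appears. Utility is therefore at most

$$\sum_{t=1}^r\Big[(\tfrac12-c)m_{i_t}-c\Big(1-\sum_{t'<t}m_{i_{t'}}\Big)\Big]\le\theta\sum_{t=1}^rq^{t-1}.$$

A noncanonical policy has at least one of the following defects.

- It has $r<k$, which loses at least $\theta q^k$.
- It has $r=k$ but a different order, which loses at least $c(m_{k-1}-m_k)\ge cq^k$.
- It has $r=k$ but fails to separate the halves of a group or makes a wrong decision, which loses at least $q^k/4$.
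- It has a split that does not divide this population. A topmost such split costs at least $cq^k/2$.

Every noncanonical policy thus loses at least $\Delta=c_0q^k$, where $c_0\in(0,1)$ depends only on $c$.

**Clause population.** Draw a uniform clause and a uniform vector $z\in\{0,1\}^k$. Covariate $(i,\alpha)$ has first digit $\mathbb 1\{\alpha\text{ satisfies the clause}\}\oplus z_i$ and second digit $1$. Set $\tau=\mathbb 1\{z=0\}$.

For every canonical policy, the $k$ selected first digits are uniform. Its expected cost therefore does not depend on its assignment. Its welfare is $2^{-k}$ times the fraction of clauses that the assignment satisfies. On this population, all policies have utility at most $1$, and canonical policies have utility at least $-k$.

**Reduction.** Mix the two populations. Give the clause population a weight $\chi$ that is a power of two between $\Delta/(8k+8)$ and $\Delta/(4k+4)$. Every noncanonical policy is then worse than every canonical policy by at least $(1-\chi)\Delta-\chi(k+1)\ge\chi$.

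Suppose the formula is satisfiable and $0<\gamma\le1$. Any policy with regret below $\gamma\chi2^{-k}$ is canonical, and its assignment violates less than a fraction $\gamma$ of the clauses. By Markov's inequality, expected regret at most $\gamma2^{-Ck}$, for a suitable $C=C(c)$, yields such an assignment with probability at least $3/4$. The assignment can be checked directly. Each observation can be simulated in time $p\cdot\mathrm{poly}(\nu)$.

For part (a), take $k=\lceil\sqrt\nu\rceil$, and let $1/\gamma$ be the number of distinct clauses, which is $O(\nu^3)$. Both $p$ and the required $n$ are $2^{O(\sqrt\nu)}$. The supposed algorithm would decide satisfiability in time $2^{o(\nu)}$, contradicting ETH.

For part (b), take $\gamma$ from Gap-ETH and $k=\lfloor C^{-1}\log_2(\gamma/\epsilon)\rfloor$. The supposed algorithm would solve the gap problem in time $2^{O(a+1/k)\nu}\,\mathrm{poly}(\nu)$. For small enough $a$ and $\epsilon$, this is $O(2^{\zeta\nu})$, contradicting Gap-ETH. ∎
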